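# Simple cycles in the free energy at fixed variance: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

For spins coupled by a rotationally invariant matrix, Maillard et al. conjectured that, beyond first order, only simple cycles contribute extensively to the small-coupling expansion of the free energy at fixed means and variances. Kühn completed their derivation using Feynman diagrams. We give a short, self-contained proof. One covariance identity cancels all cactus graphs and determines the coefficient of every cycle. An elementary induction bounds all remaining terms. Like its predecessors, the result concerns each fixed order of the expansion. We assume a bounded spectrum, means and variances chosen independently of the couplings, and uniform moment and non-degeneracy bounds on the single-spin distributions. For spherical spins, the single-spin conditions only ask for bounded variances. Under these assumptions the error at each order is $O(1)$ in every $L^q$, $q<\infty$, which sharpens the earlier $o(N)$.

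## 1. Introduction

Many models in statistical physics and inference consist of simple units that become hard to describe once they interact in pairs. A standard approach is to prescribe some single-unit statistics and to expand the resulting free energy in the couplings. It goes back to Plefka [1] and was made systematic by Georges and Yedidia [2]. For the Sherrington–Kirkpatrick model two orders suffice. For correlated couplings, such as the orthogonal matrices studied by Parisi and Potters [3], infinitely many orders contribute.

Maillard et al. [4] considered rotationally invariant couplings and prescribed both means and variances. They computed four orders and conjectured that every order beyond the first reduces to a sum over simple cycles as the number $N$ of spins grows. Two things have to be shown. Cactus graphs, which consist of several cycles glued together in a tree-like way and can be extensive, must cancel. All other corrections must be negligible.

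Kühn [5] supplied the cancellation at all orders, also for non-Gaussian spins. He generates Feynman diagrams by an operator recursion, constructs counter diagrams, and compares their symmetry factors, distinguishing crossing from non-crossing identifications of indices. For the negligible terms he relies on [4], and hence on the asymptotics of spherical integrals [6]. The dominance of cacti among graph sums of invariant matrices has also been proved by Weingarten calculus [7, 8] and by a rigorous form of the spherical-integral argument [9].

Here we prove both halves directly, without using any of these results. Both rest on removing a vertex of degree two. For the coefficient of a graph, this is done by differentiating a covariance once. For the average over the couplings, it is done by a matrix multiplication. No counter diagrams, spherical integrals or Weingarten functions are needed.

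The ingredients have precursors. The derivative at fixed moments is that of Georges and Yedidia [2]. For a single site, our Lemma 1 is the cavity computation of the Onsager reaction term [10, 11]. Its use here is as an exact recursion between Taylor coefficients of all orders. The tools of Lemma 3 (sign symmetry, subtracting traces, summing out indices of degree two) are familiar from moment methods for message passing [12, 13].

Section 2.1 treats the coefficients, for arbitrary couplings and finite $N$, and section 2.2 treats the average over the couplings. The theorem is stated and proved in section 3.1, and specialized to spherical and Ising spins in sections 3.2 and 3.3.

## 2. Methods

Let $\mu_1,\dots,\mu_N$ be measures on $\mathbb R$, discrete or continuous, and let $K_{ab}=K_{ba}$ for $a\ne b$ be the couplings. The Helmholtz free energy is

$$
W[j,k,K]=\ln\int\prod_a\mu_a(dx_a)\,\exp\Big(\sum_a(j_ax_a+k_ax_a^2)+\sum_{a<b}K_{ab}x_ax_b\Big).
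$$

### 2.1. The Legendre transform at fixed means and variances

The Gibbs free energy is

$$
\Gamma[m,v,K]=\sup_{j,k}\Big[\sum_a\big(m_aj_a+(v_a+m_a^2)k_a\big)-W[j,k,K]\Big],\qquad \Gamma_0=\Gamma[m,v,0].\tag{1}
$$

We always take $(m,v)$ *admissible*. This means that at each site there are sources $(j_a^0,k_a^0)$, in the interior of the domain of convergence, for which the probability measure $\nu_a\propto e^{j^0_ax+k^0_ax^2}\mu_a$ has mean $m_a$ and variance $v_a>0$. If $\mu_a$ is supported on two points, we call the site *binary*. There $x_a^2$ is an affine function of $x_a$, so the source $k_a$ is redundant and we hold it fixed.

Since $2|x_ax_b|\le x_a^2+x_b^2$, the function $W$ is analytic near $(j^0,k^0,0)$. Its Hessian in the non-redundant sources is a non-singular covariance matrix. By the implicit function theorem, for small $K$ there are analytic sources $j(K),k(K)$ that reproduce $m$ and $v$. By concavity they attain the supremum in (1).

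Let $\langle\cdot\rangle$ be the corresponding Gibbs average. Put $y_a=x_a-m_a$, $c_{ab}=\langle y_ay_b\rangle$, $\partial_{ab}=\partial/\partial K_{ab}$ and

$$
\Phi(K)=\Gamma_0-\Gamma[m,v,K]-\sum_{a<b}K_{ab}m_am_b .
$$

The constraints and the stationarity of (1) give, for all small $K$,

$$
\langle y_a\rangle=0,\qquad c_{aa}=v_a,\qquad c_{ab}=\partial_{ab}\Phi\quad(a\neq b).\tag{2}
$$

We encode a monomial $K^G=\prod_{a<b}K_{ab}^{n_{ab}}$ by the multigraph $G$ with $n_{ab}$ edges between $a$ and $b$. Its vertices are the sites touched by an edge. The Taylor series of $\Phi$ is

$$
\Phi=\sum_{G\ne\emptyset}\phi_G\,\frac{K^G}{G!},\qquad \phi_G=\Big(\prod_{a<b}\partial_{ab}^{\,n_{ab}}\Big)\Phi\,\Big|_{K=0},\qquad G!=\prod_{a<b}n_{ab}!\,.\tag{3}
$$

Different vertices are always different sites. A *simple cycle* is a connected graph with all degrees equal to two. The double edge is the simple cycle of length two.

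#### 2.1.1. Cutting the system in two

**Lemma 1.** *Split the sites into two sets $S$ and $T$, and let $a,a'\in S$ and $b,b'\in T$, not necessarily distinct. At every small $K$ whose couplings between $S$ and $T$ vanish,*

$$
\Phi=\Phi^S+\Phi^T,\qquad \partial_{ab}\Phi=0,\qquad \partial_{ab}\partial_{a'b'}\Phi=c^S_{aa'}\,c^T_{bb'} .\tag{4}
$$

*A superscript means that the quantity is computed in that subsystem alone.*

*Proof.* At such a $K$, the supremum (1) splits into two, and the Gibbs measure is the product of those of the subsystems. This gives the first identity. It also gives $\partial_{ab}\Phi=\langle y_a\rangle\langle y_b\rangle=0$.

Now differentiate $\partial_{ab}\Phi=\langle y_ay_b\rangle$ with respect to $K_{a'b'}$. The derivative of the exponent of the Gibbs measure, including the change of the sources, has the form $y_{a'}y_{b'}+\sum_i g_i(y_i)$ with polynomials $g_i$. The derivative of the normalization drops out because $\langle y_ay_b\rangle=0$. Hence

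$$
\partial_{ab}\partial_{a'b'}\Phi=\langle y_ay_b\,y_{a'}y_{b'}\rangle+\sum_i\langle y_ay_b\,g_i(y_i)\rangle .
$$

A term with $i\in S$ contains the factor $\langle y_b\rangle=0$, and a term with $i\in T$ contains the factor $\langle y_a\rangle=0$. The first average factorizes into $c^S_{aa'}c^T_{bb'}$. ∎

We may differentiate (4) any number of times with respect to couplings inside $S$ or inside $T$, and then set $K=0$. This gives three rules.

**(i) Disconnected graphs and bridges.** *The coefficient $\phi_G$ can be computed in the subsystem formed by the sites of $G$. It vanishes if $G$ is disconnected or can be disconnected by deleting one edge.*

This follows from the first two identities in (4).

**(ii) Cacti.** *Suppose that $G$ is the union of two subgraphs, each with at least one edge, that share a single site $b$. If one of them has exactly two edges at $b$, then $\phi_G=0$.*

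Take for $S$ the sites of that subgraph other than $b$. The last expression in (4) becomes $c^S_{aa'}v_b$. Since $v_b$ is fixed, differentiating with respect to any edge of the other subgraph gives zero.

**(iii) Vertices of degree two.** *Suppose that the only edges at $a$ are $ab$ and $ab'$, with $b\ne b'$. Let $G'$ be obtained by replacing them with one edge $bb'$. Then $\phi_G=v_a\phi_{G'}$.*

Take $S=\{a\}$. By (2), the last expression in (4) is $v_a\,\partial_{bb'}\Phi^T$.

By (4), the double edge has coefficient $v_av_b$. Rule (iii) therefore gives

$$
\phi_G=\prod_{a\in G}v_a\qquad\text{for every simple cycle }G.\tag{5}
$$

#### 2.1.2. The fourth order

As an illustration, rule (i) leaves four shapes with four edges. The square is given by (5). Two double edges sharing one site, the "spectacles" of [5], cancel by (ii). The other two shapes are the triangle with one edge doubled and the quadruple edge. Each of these contains two vertices joined by three edge-disjoint paths. We now show that this pattern holds in general.

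#### 2.1.3. Arbitrary orders

Call a non-empty multigraph *thick* if each of its connected components contains two distinct vertices joined by three edge-disjoint paths.

**Lemma 2.** *If $\phi_G\neq0$, then $G$ is a simple cycle or is thick.*

*Proof.* We use induction on the number of edges. By (i), $G$ is connected and has no vertex of degree one.

Suppose that some vertex has degree two. If both its edges go to the same neighbor, (ii) forces $G$ to be the double edge. Otherwise (iii) gives $\phi_{G'}\ne0$, so $G'$ is a simple cycle or is thick. Subdividing an edge preserves either property.

Suppose instead that all degrees are at least three. Take a longest path $a_0,a_1,\dots,a_r$. Every edge at $a_0$ ends on this path. Besides the first edge of the path, there are thus two more edges $a_0a_s$ and $a_0a_t$ with $1\le s\le t$. We can go from $a_0$ to $a_s$ along the path, or by the edge $a_0a_s$, or by the edge $a_0a_t$ and then backwards along the path. These three routes share no edge. ∎

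### 2.2. Averages over the couplings

Let $N\geq2$ and $K=ODO^{\mathsf T}$, where $O$ is Haar distributed on the orthogonal group and $D$ is a deterministic real diagonal matrix. Let $\mathcal A$ be the set of traceless matrices $f(K)$, with $f$ a real polynomial whose coefficients are deterministic. The trace and the operator norm $\|\cdot\|$ of any such polynomial in $K$ are deterministic. We write $\mathbb E$ for the average over $O$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

#### 2.2.1. Single entries

Every entry of every $A\in\mathcal A$, diagonal or not, satisfies

$$
\|A_{ab}\|_q\le C_q\,\|A\|\,N^{-1/2}\qquad(1\le q<\infty).\tag{6}
$$

Indeed, the vector $(A_{12},\dots,A_{1N})$ has length at most $\|A\|$ and an orthogonally invariant law. A coordinate of a uniform unit vector in $\mathbb R^n$ has $2r$-th moment

$$
\frac{(2r-1)!!}{n(n+2)\cdots(n+2r-2)}\le (2r-1)!!\,n^{-r}.
$$

This proves (6) for $a\ne b$. A rotation by $45^\circ$ in the $(a,b)$ plane shows that $A_{aa}-A_{bb}$ has the law of $2A_{ab}$. Since $A$ is traceless, $A_{aa}=N^{-1}\sum_b(A_{aa}-A_{bb})$, and the diagonal case follows from the triangle inequality.

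#### 2.2.2. Thick graphs

In the next lemma graphs may have loops, and a loop contributes two to the degree of its vertex. Adding or deleting loops does not affect thickness.

**Lemma 3.** *Let $H$ be a thick multigraph with $\ell$ edges on $n$ distinct sites. Assign a matrix $A^e\in\mathcal A$ to each edge $e=a_eb_e$, and put $P=\prod_eA^e_{a_eb_e}$. Then*

$$
|\mathbb E P|\le C_{n,\ell}\,N^{-n}\prod_e\|A^e\| .
$$

*Proof.* We use induction on $n$. A thick graph has no vertex of degree zero, so there are three cases.

*Some vertex $a$ has odd degree.* Reversing the sign of the $a$-th basis vector preserves the law of $K$ and reverses the sign of $P$. Thus $\mathbb EP=0$.

*All degrees are at least four.* Then $\ell\ge2n$. Hölder's inequality and (6) give the claim, since $N^{-\ell/2}\le N^{-n}$. These first two cases cover the smallest possible value, $n=2$.

*Some vertex $a$ has degree two.* It carries no loop, for otherwise it would form a component by itself. So $P=A_{ba}B_{ab'}Q$, where $Q$ does not involve $a$, and $b,b'$ belong to the set $V$ of the other $n-1$ vertices.

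By permutation invariance, $\mathbb E[A_{bi}B_{ib'}Q]$ equals $\mathbb EP$ for each of the $N-n+1$ sites $i\notin V$. Put $\tau=N^{-1}\operatorname{tr}(AB)$ and $F=AB-\tau I\in\mathcal A$. Summing over $i$ gives

$$
(N-n+1)\,\mathbb EP=\mathbb E[F_{bb'}Q]+\tau\delta_{bb'}\,\mathbb E Q-\sum_{d\in V}\mathbb E[A_{bd}B_{db'}Q].\tag{7}
$$

Up to loops, the graph of each term that occurs on the right is obtained from $H$ by merging $a$ with another vertex. This vertex is $b$ in the first two terms and $d$ in the others.

Such a merger preserves thickness. Two vertices joined by three edge-disjoint paths have degree at least three, so neither is $a$ and they remain distinct. The three paths become edge-disjoint walks, which contain edge-disjoint paths. Finally, each new component contains the image of an old one.

All graphs on the right of (7) are therefore thick, with $n-1$ vertices and at most $\ell$ edges. Moreover $|\tau|\le\|A\|\|B\|$ and $\|F\|\le2\|A\|\|B\|$. By induction, the right side is at most a constant times $N^{-(n-1)}\prod_e\|A^e\|$ in absolute value. Dividing by $N-n+1\ge N/n$ finishes the proof. ∎

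## 3. Applications

### 3.1. Rotationally invariant couplings

To compare different $N$, we need some uniformity of the single-spin distributions. Let $\langle\cdot\rangle_0$ be the average under $\prod_a\nu_a$, and put

$$
z_a=\frac{x_a-m_a}{\sqrt{v_a}},\qquad \Delta_a=\langle z_a^4\rangle_0-\langle z_a^3\rangle_0^2-1 .
$$

Thus $\Delta_a$ is the determinant of the covariance matrix of $(z_a,z_a^2)$. We assume:

**(U)** The variance $v_a$ and each moment $\langle z_a^r\rangle_0$ are bounded uniformly in $a$ and $N$. At non-binary sites, $\Delta_a$ is uniformly bounded away from zero.

By continuity, (U) holds if all sites have the same measure $\mu$ and the pairs $(m_a,v_a)$ stay in a compact set of admissible values. Its only role is to ensure that

$$
|\phi_G|\le M_p\qquad\text{for all $G$ with $p$ edges,}\tag{8}
$$

with $M_p$ independent of $N$. This follows from rule (i) and the chain rule, as written out in the appendix.

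**Theorem.** *Let $K=ODO^{\mathsf T}$, with $O$ Haar orthogonal and $D$ deterministic and diagonal, and suppose $\|D\|\le L$ for all $N$. Let the $\mu_a$ and the admissible $(m,v)$ be deterministic and satisfy (U). Define $R_p$ through the Taylor expansion at $\beta=0$,*

$$
\begin{aligned}
\Gamma[m,v,\beta K]={}&\Gamma_0-\frac\beta2\sum_{a\ne b}K_{ab}m_am_b\\
&-\sum_{p\ge2}\beta^p\Bigg(\frac1{2p}\sum_{\substack{a_1,\dots,a_p\\ \text{pairwise distinct}}}v_{a_1}K_{a_1a_2}v_{a_2}K_{a_2a_3}\cdots v_{a_p}K_{a_pa_1}+R_p\Bigg).
\end{aligned}\tag{9}
$$

*Then for every fixed $p\ge2$, $1\le q<\infty$ and $\varepsilon>0$,*

$$
\sup_N\,\mathbb E|R_p|^q<\infty\qquad\text{and}\qquad N^{-\varepsilon}R_p\to0\ \text{ almost surely.}
$$

*The second conclusion also holds if $D$ is random, independent of $O$, and $\sup_N\|D\|<\infty$ almost surely.*

The last case includes Model S of [4]. Taking $\varepsilon=1$ gives the formula conjectured in [4, eq. (25)] and derived in [5, section 3.1]. There the interaction terms are displayed with the opposite sign, which corresponds to the free entropy $-\Gamma$. Including diagonal couplings only shifts the sources $k_a$, and adds exactly $-\frac\beta2\sum_aK_{aa}(v_a+m_a^2)$ to (9).

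*Proof.* A simple cycle of length $p\ge3$ is listed by $2p$ tuples $(a_1,\dots,a_p)$ and has $G!=1$. A double edge is listed by two tuples and has $G!=2$. By (3) and (5), the sum over tuples in (9), with its prefactor, is exactly the contribution of the simple cycles. Lemma 2 then gives

$$
R_p=\sum_{\substack{G\text{ thick}\\ p\text{ edges}}}\phi_G\,\frac{K^G}{G!}.
$$

Only off-diagonal entries occur here. We may therefore replace $K$ by $K-N^{-1}(\operatorname{tr}K)I\in\mathcal A$, whose norm is at most $2L$.

It suffices to treat even integers $q$. By (8),

$$
\mathbb E R_p^q\le M_p^q\sum_{G_1,\dots,G_q}\big|\mathbb E\,K^{G_1+\dots+G_q}\big| ,
$$

where the $G_s$ run over thick graphs with $p$ edges, and graphs are added by adding edge multiplicities. The graph $G_1+\dots+G_q$ is thick, because each of its components contains a component of some $G_s$.

If this graph has $n$ vertices, Lemma 3 bounds the corresponding term by $CN^{-n}$, where $C$ depends only on $p,q,L$. There are at most $N^nn^{2pq}$ tuples $(G_1,\dots,G_q)$ with $n$ vertices in total, and $n\le2pq$. Hence $\mathbb ER_p^q$ is bounded uniformly in $N$.

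For deterministic or random $D$, conditioning on $D$ and applying Markov's inequality gives

$$
\mathbb P\big(|R_p|>N^{\varepsilon/2},\ \|D\|\le L\big)\le C'N^{-q\varepsilon/2}.
$$

This is summable in $N$ for large $q$. The Borel–Cantelli lemma, applied for each integer $L$, proves the almost sure statements. ∎

### 3.2. Spherical spins

In [4] the spherical constraint is imposed by a Lagrange multiplier, which is absorbed into the sources $k_a$. Each $\mu_a$ is then Lebesgue measure, $z_a$ is a standard Gaussian and $\Delta_a=2$. Condition (U) reduces to a uniform upper bound on the $v_a$.

This case shows that the order of the error is optimal. For two Gaussian spins with $J=\sqrt{v_av_b}\,K_{ab}$, maximizing over their correlation coefficient $r$ gives

$$
\Phi=\max_{|r|<1}\big[Jr+\tfrac12\ln(1-r^2)\big]=\tfrac12J^2-\tfrac14J^4+O(J^6).
$$

The triple edge thus has coefficient zero. By (iii), so does the triangle with a doubled edge. The list in section 2.1.2 leaves

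$$
R_4=-\frac14\sum_{a<b}v_a^2v_b^2K_{ab}^4 .
$$

Take $N$ even, $D^2=I$ and $\operatorname{tr}D=0$. The rows of $K$ are unit vectors, so (6) gives $\mathbb EK_{12}^2\sim1/N$. For $v_a=1$, Jensen's inequality yields $\mathbb ER_4\le-\frac18+o(1)$. The bound $O(1)$ therefore cannot be replaced by $o(1)$.

Some restriction on the variances is also necessary. If $v_1$ and $v_2$ are of order $N$, the single term $ab=12$ makes $|\mathbb ER_4|$ grow at least like $N^2$.

### 3.3. Ising spins

For $x_a=\pm1$ all sites are binary and $v_a=1-m_a^2$. Then (1) is the usual free energy at fixed magnetizations, whose graphical expansion was studied in [2, 3, 14]. Rules (i)–(iii) and formula (5) hold whenever all $|m_a|<1$. Condition (U), and with it the theorem, holds if $|m_a|\le1-\delta$ for a fixed $\delta>0$.

## 4. Discussion

The cancellation of cacti has a simple cause. A part of a graph attached by two edges sees the rest only through one covariance $c_{bb'}$. If both edges end at the same site, this covariance is a prescribed variance and does not respond to the other couplings. Each coefficient $\phi_G$ collects all Feynman diagrams that produce the same monomial in $K$. For this reason, the distinctions in [5] between nodes and pseudo-nodes, and between crossing and non-crossing identifications, never arise. Terms with higher cumulants need no separate treatment either.

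### 4.1. Other coupling matrices

The moment bound on $R_p$ uses only three properties of $K$: a deterministic bounded spectrum, invariance in law under signed permutations, and the estimate (6). Closely related ensembles are studied in [12].

For example, let $K=\Pi M\Pi^{\mathsf T}$, where $\Pi$ is a uniform signed permutation matrix and $M$ is a deterministic symmetric orthogonal matrix with entries $O(N^{-1/2})$, such as a normalized Walsh–Hadamard matrix. Every non-zero element of $\mathcal A$ has the form $\alpha\,(K-N^{-1}(\operatorname{tr}K)I)$ and has norm at least $|\alpha|$, so (6) holds. Under (U), the conclusions of the theorem therefore hold for these couplings too.

### 4.2. Scope

As in the derivations of [4, 5], the limit $N\to\infty$ is taken at each fixed order. Our constants depend on $p$, and we do not claim that this limit commutes with the sum over $p$. We also do not treat means and variances that depend on $O$, such as solutions of the TAP equations. For Ising spins at high temperature those equations are established by other methods in [15]. The expansion in small covariances, also developed in [5], is a separate problem that we have not considered.

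## Appendix. Uniform bounds on the coefficients

We prove (8). By rule (i), we may restrict the system to the at most $2p$ sites of $G$. Put $J_{ab}=\sqrt{v_av_b}\,K_{ab}$. Let $\psi$ be the vector consisting of all $z_a$ and, at non-binary sites, all $z_a^2-1$. Substituting $x_a=m_a+\sqrt{v_a}z_a$ in (1) and absorbing the linear terms into the sources gives

$$
\Phi=\inf_\lambda w(\lambda,J),\qquad w(\lambda,J)=\ln\Big\langle\exp\Big(\lambda\cdot\psi+\sum_{a<b}J_{ab}z_az_b\Big)\Big\rangle_0 .
$$

The minimizer satisfies $\lambda(0)=0$ and

$$
\frac{\partial\lambda}{\partial J_{ab}}=-(\partial_\lambda^2w)^{-1}\,\partial_\lambda\partial_{J_{ab}}w .
$$

By repeated use of the chain rule, every $J$-derivative of $\Phi$ is a polynomial in the partial derivatives of $w$ and the entries of $(\partial_\lambda^2w)^{-1}$. Up to relabeling the sites, only finitely many such polynomials occur at order $p$.

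At the origin, the partial derivatives of $w$ are joint cumulants, hence polynomials in the moments $\langle z_a^r\rangle_0$. The inverse Hessian is block diagonal there. Its block is $1$ at a binary site and

$$
\frac1{\Delta_a}\begin{pmatrix}\langle z_a^4\rangle_0-1&-\langle z_a^3\rangle_0\\[2pt]-\langle z_a^3\rangle_0&1\end{pmatrix}
$$

at any other site. All these quantities are bounded by (U). Passing from $J$-derivatives to $K$-derivatives multiplies the result by $\prod_av_a^{\deg(a)/2}$, which is bounded as well. This proves (8).
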